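# How Much Coupling Does Interleaved Q-Learning Need? Sharp Sample Complexity and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast interleaved Q-learning converges. The algorithm, due to He and Guo, trains two tables that share each sample with probability η. Their convergence theorem gives no rate. Let H be the effective horizon and ε the accuracy. We prove that Õ(H⁵/ε²) sweeps suffice for every η and every exploration rule. Under synchronous sampling with a constant step size, this order is necessary for every fixed η<1, and whenever 1−η ≥ C/ln H. Once 1−η falls below an inverse fourth power of a logarithm, the complexity drops to Θ̃(H⁴/ε²). A polylogarithmic change in the fraction of unshared samples therefore changes the complexity by a factor H. The main tool is an anti-concentration inequality for the action gaps of the running algorithm.

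## KEYWORDS

Coupled Estimator; Underestimation; Interleaved Q-Learning; Sample Complexity; Anti-Concentration

## 1 INTRODUCTION

A value-based learner repeatedly estimates the largest of several means. Q-learning selects and evaluates an action with the same data, and tends to overestimate. Double Q-learning [2] uses separate data, and tends to underestimate. He and Guo [1] let the two data sets overlap in a fraction η. This gives their coupled estimator (CE) and its reinforcement learning version, interleaved Q-learning. Their Theorem 4.3 states almost sure convergence under decreasing step sizes. It does not say how many samples are needed, or how that number depends on η.

We answer both questions for constant step sizes, up to logarithmic factors. Write H=1/(1−γ) and ν=1−η. For large H and exp(−H^{1/4}) ≤ ε ≤ 1/H, the worst-case number of synchronous rounds (Definition 2.1) satisfies

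$$
T_\eta(H,\varepsilon)=
\begin{cases}
\tilde\Theta(H^5/\varepsilon^2), & \nu\ge C/\ln H,\\
\tilde\Theta(H^4/\varepsilon^2), & \nu\le c/\ln^4(H/\varepsilon).
\end{cases}
$$

The second line does not follow by treating the algorithm as a small perturbation of Q-learning. The two tables differ by about √ν times their noise, and charging this difference at every backup would require ν ≲ 1/H.

Our contributions are:

1. an exponentially small bound on CE's underestimation for Gaussian variables (Theorem 3.1);
2. the H⁵ upper bound under arbitrary exploration, and the H⁴ upper bound under strong coupling (Theorem 4.7);
3. matching lower bounds for every constant step size (Theorems 5.2 and 5.3).

## 2 THE CONVERGENCE RATE PROBLEM

This section fixes the model and the algorithm, lists the inequalities we use, and closes with earlier work.

### 2.1 Notations and Problem Formulation

A finite Markov decision process (MDP) has a set 𝒳 of state-action pairs x=(s,a). Action sets may depend on the state. A sample at x consists of a reward r∈[0,1], of mean r̄(x), and a next state s′∼P(·|x). We assume γ∈[1/2,1).

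Let Q\*, V\* be the optimal values and π\* a deterministic optimal policy. The ideal target Y=r+γV\*(s′) lies in [0,H] and has mean Q\*(x). Its standard deviation is v(x). All norms are maximum norms.

The letters C, c denote positive absolute constants that may change between lines. For a budget of T rounds and a failure probability δ∈(0,1), put

$$L=\lceil C_0\ln(|\mathcal X|HT/\delta)\rceil\ge 200,$$

where C₀ is a large absolute constant. "With high probability" means outside an event of probability poly(|𝒳|,T)e^{−L}. For large C₀, these events have total probability at most δ.

### 2.2 Interleaved Q-Learning

The tables start from a common Q₀∈[0,H]^𝒳. For i∈{A,B}, let aⁱ=aⁱ_t(s) be the greedy action of table i, with ties broken in a fixed order, and let Vⁱ_t(s) be its value. The interleaved value is

$$W_t(s)=\tfrac12\big[Q^B_t(s,a^A)+Q^A_t(s,a^B)\big].$$

A pair x visited in round t receives a fresh sample (r_t(x),s_t(x)) and an independent coin (I^A_t(x),I^B_t(x)). The coin equals (1,1) with probability η, and equals (1,0) or (0,1) with probability ν/2 each. With step size α∈(0,1], equations (20)–(21) of [1] read

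$$Q^i_{t+1}(x)=Q^i_t(x)+\alpha I^i_t(x)\big(y_t(x)-Q^i_t(x)\big),\qquad y_t(x)=r_t(x)+\gamma W_t(s_t(x)).\tag{1}$$

All entries stay in [0,H]. In the *synchronous* setting, every pair is visited in every round, with independent samples and coins. In the *online* setting, one pair is visited per round, chosen by any rule based on the past. A *sweep* is a block of consecutive rounds in which every pair is visited. The history before the draws of round t is ℱ_t.

Put p=(1+η)/2, β=pα, M=(Q^A+Q^B)/2, D=Q^A−Q^B and e_t=maxᵢ‖Qⁱ_t−Q\*‖. At each state, D(a^A) ≥ D(a^B) and

$$W=\frac{V^A+V^B}{2}-\frac{D(a^A)-D(a^B)}2=\frac{M(a^A)+M(a^B)}2-\frac{D(a^A)-D(a^B)}4.\tag{2}$$

In particular, ‖W_t−V\*‖ ≤ 3e_t.

**Definition 2.1.** T_η(H,ε) is the least T for which some α∈(0,1] gives E‖M_T−Q\*‖ ≤ ε on every MDP with horizon H and at most H² pairs, under synchronous sampling from Q₀=0.

The size limit only keeps L of order ln(H/ε). Theorem 4.7 holds for all sizes.

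### 2.3 Standard Inequalities

Let ζ_k be martingale differences bounded by b, with conditional variances at most ς². The Azuma and Freedman [14] inequalities give, with high probability,

$$\Big|\alpha\sum_{k<t}(1-\beta)^{t-1-k}\zeta_k\Big|\le C\min\{b\sqrt{\alpha L},\ \varsigma\sqrt{\alpha L}+b\alpha L\}.\tag{3}$$

For vector differences with ‖ζ_k‖ ≤ b and a fixed nonnegative matrix K with row sums 1−β/H, Azuma's inequality gives

$$\Big\|\alpha\sum_{k<t}K^{t-1-k}\zeta_k\Big\|\le Cb\sqrt{\alpha HL}.\tag{4}$$

Let G be standard normal, with density φ and upper tail F̄. Let S be a sum of independent centred variables bounded by b, with variance ς². The Berry–Esseen bounds [15] state that, for all y and all 1-Lipschitz f,

$$|\mathrm P(S>y)-\bar F(y/\varsigma)|\le Cb/\varsigma,\qquad |\mathrm Ef(S)-\mathrm Ef(\varsigma G)|\le Cb.\tag{5}$$

### 2.4 Earlier Rates

For Q-learning, Wainwright [7] obtained Õ(H⁵/ε²), and Li et al. [6] proved that H⁴/ε² is the sharp order. Peng [8] recently refined the asynchronous bound. This is the case η=1.

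For double Q-learning, Xiong et al. [3] gave the first finite-time bound, and Zhao et al. [4] improved it to Õ(H⁷/ε²). Na and Lee [5] analyse a simultaneous variant, with an error term proportional to √α·H^{11/2}. These updates differ from (1) even at η=0, because (1) averages the two cross evaluations. Another way to couple two tables partially appears in [10]. We know of no earlier rate for (1) with η<1.

Ren et al. [9] showed, in a model with external approximation noise, that underestimation can create non-optimal fixed points. Our H⁵ lower bound exploits this kind of effect, using only the algorithm's own sampling noise.

## 3 UNDERESTIMATION BY THE COUPLED ESTIMATOR

### 3.1 An Exponentially Small Bound

Take independent nondegenerate Gaussian variables with means μ₁ ≥ μ₂ ≥ …. Cover the samples of each by two sets S₁, S₂ of equal size that overlap in a fraction η<1 of the samples. CE returns μ̂_J(S₂), where J maximizes the sample mean μ̂_j(S₁). Interleaving does not change its expectation. Let ς_j be the standard deviation of G_j=μ̂_j(S₁)−μ̂₁(S₁).

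**Theorem 3.1.** *The bias of CE is at least −1.1·ν·e^{−η/ν}·Σ_{j≠1} ς_j.*

*Proof.* Put ϑ=|S₁∩S₂|/|S₂|=2η/(1+η) and z_j=(μ₁−μ_j)/ς_j. By exchangeability, the mean of μ̂_j(S₂) given all sample means on S₁ is ϑμ̂_j(S₁)+(1−ϑ)μ_j. Hence the bias equals

$$\sum_{j\ne1}\mathrm E\big[(\vartheta G_j-(1-\vartheta)z_j\varsigma_j)\mathbf 1\{J=j\}\big].$$

Condition on the part of the Gaussian vector μ̂(S₁) that is independent of G_j. The event J=j then has the form G_j>y with y ≥ 0. The Mills ratio bound φ(z)/F̄(z) ≥ z+z/(z²+2) gives

$$\mathrm E[G_j\mid J=j]\ge \mathrm E[G_j\mid G_j>0]\ge \varsigma_jz_j/(z_j^2+2).$$

So term j is nonnegative if z_j²+2 ≤ ϑ/(1−ϑ)=2η/ν. Otherwise it is at least −νς_j z_jF̄(z_j) ≥ −νς_jφ(z_j) ≥ −1.1νς_j e^{−η/ν}. □

**Insights on CE's bias.** The lower bound in Theorem 3.4 of [1] does not tend to zero as η→1, whereas this one does so exponentially in 1/ν. The reason is that a wrongly selected variable usually wins by a margin that pays for the mistake. Inside (1), the estimates are neither Gaussian nor independent, so we need another way to show that narrow wins are rare among wins.

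### 3.2 Narrow Wins without Gaussianity

The next lemma is a relative form of Erdős's Littlewood–Offord argument, proved with Lubell's random chain [12].

**Lemma 3.2.** *Let k ≥ 1 be an integer and n ≥ 100k²L. Let Ω₀, Ω₁⊂{0,1}ⁿ be disjoint. Suppose that changing at least k zeros of a point of Ω₀ into ones always gives a point of Ω₁. Then, under the uniform law,*

$$\mathrm P(\Omega_0)\le Ck\sqrt{L/n}\;\mathrm P(\Omega_1)+2e^{-2L}.$$

*Proof.* Let ω₀<…<ω_n be a uniformly random maximal chain, and put b_j=2^{−n}·binom(n,j). Every set Ω satisfies P(Ω)=E Σ_j b_j 1{ω_j∈Ω}. Indices with |j−n/2|>√(nL) carry weight at most 2e^{−2L}.

Among the other indices, let j₀ be the first with ω_j∈Ω₀, if there is one. Put m=⌊√(n/L)⌋ ≥ k. All later visits to Ω₀ lie in [j₀,j₀+k), and the next m points of the chain lie in Ω₁. Throughout this range, |j−n/2| ≤ 3√(nL) ≤ 0.3n, so |ln(b_{j+1}/b_j)| ≤ C√(L/n). These k+m weights therefore agree up to a constant factor. The central weight of Ω₀ on the chain is thus at most Ck/m times the weight of Ω₁. Take expectations. □

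## 4 CONVERGENCE RATE OF INTERLEAVED Q-LEARNING

We first control the noise, then show that the running algorithm seldom produces narrow wins, and finally prove the rates.

### 4.1 Noise Bounds

Let ζⁱ_t(x) be Iⁱ_t(x)(y_t(x)−Qⁱ_t(x)) minus its conditional mean, so that |ζⁱ_t| ≤ 2H. Then Qⁱ_t=Q\*+U_t+Nⁱ_t, where U₀=Q₀−Q\*, Nⁱ₀=0 and, at visited pairs,

$$N^i_{t+1}=(1-\beta)N^i_t+\alpha\zeta^i_t,\qquad U_{t+1}=(1-\beta)U_t+\beta\gamma P(W_t-V^*).\tag{6}$$

Interleaving makes U common to both tables. Hence D=N^A−N^B.

**Lemma 4.1.** *In either setting, with high probability, e_t ≤ H(1−β/H)^k+CH²√(αL) whenever t ≤ T and the first t rounds contain k disjoint sweeps.*

*Proof.* Apply (3) along the visits of each pair, for each possible number of visits. This gives ‖Nⁱ_t‖ ≤ w:=CH√(αL). By (2), ‖W_t−V\*‖ ≤ ‖U_t‖+3w. If ‖U_t‖ ≤ 3wH+R, then (6) bounds each updated entry by 3wH+(1−β/H)R in absolute value. So each sweep multiplies R by 1−β/H, starting from R=H. □

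Put σ(x)=max{v(x),200√H}. The next lemma is a form of the total variance bound of [11]. Its use through a perturbed Bellman equation and a quadratic function follows [8].

**Lemma 4.2.** *Let 0<λ ≤ 1/(2√H), and let Q⁺ be the optimal action value for mean rewards r̄+λσ. Let P\* be the transition matrix on pairs under π\*. Then*

$$\lambda(I-\gamma P^*)^{-1}\sigma\le Q^+-Q^*\le 203\lambda H^{3/2}.$$

*Proof.* The left inequality follows by playing π\*. For the right one, put μ=λ/√H and ψ(z)=z−μz², which increases on [0,H]. Since Y² ≤ γV\*(s′)²+2H, we have γP(V\*²) ≥ Q\*²+v²−2H. Hence

$$\bar r+\lambda\sigma+\gamma P\psi(V^*)\le\psi(Q^*)+\lambda v-\mu v^2+202\lambda\sqrt H\le\psi(Q^*)+203\lambda\sqrt H.$$

Thus ψ(Q\*)+203λH^{3/2} is a supersolution of the Bellman equation for Q⁺. □

In Lemmas 4.3–4.6, sampling is synchronous and

$$\nu\le \frac c{L^4},\qquad \alpha\le c\min\Big\{\frac1{H^3L},\frac1{HL^5}\Big\},\qquad T\ge\frac{12HL}{\alpha}.\tag{7}$$

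For a small constant c₁, define

$$d(x)=c_1\sqrt\alpha L^{-3/2}\sigma(x),\qquad u_0=200c_1\sqrt{\alpha H}L^{-3/2},$$

$$\tau=\lfloor 1/(\alpha L)\rfloor,\qquad t_1=\lceil HL/\beta\rceil,\qquad t_0=2t_1.$$

Call x *loud* if v(x)>200√H. All other pairs have d(x)=u₀. We choose c₁ first, then C₀, then c. This ensures T ≥ 4t₁ and

$$\alpha H\le u_0\le d\le\sqrt H u_0\le H,\quad \alpha\sqrt H\le \frac{c_1}L,\quad 2|\mathcal X|\sqrt He^{-L}\le c_1,\quad \tfrac12\le\alpha L\tau\le1.\tag{8}$$

**Lemma 4.3.** *With high probability, for all t₀ ≤ t ≤ T, we have e_t ≤ √H, |Nⁱ_t| ≤ C√(αL)σ and |D_t| ≤ d.*

*Proof.* Lemma 4.1 gives e_k ≤ √H for k ≥ t₁. When e_k ≤ √H, the variable y_k−Qⁱ_k differs from Y−Q\* by at most 4√H. So ζⁱ_k has conditional variance at most Cσ². Also, ζ^A_k−ζ^B_k is the centred version of

$$(I^A_k-I^B_k)(y_k-Q^A_k)-I^B_kD_k.$$

Since E(I^A−I^B)²=ν and Var I^B ≤ ν, its conditional variance is at most Cνσ².

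Apply (3) to these differences, multiplied by 1{k ≥ t₁, e_k ≤ √H}. Rounds before t₁ contribute at most CHe^{−L} ≤ CαH. We obtain the bound on Nⁱ_t, and also |D_t| ≤ C√(ναL)σ+CαHL. By (7), the latter is at most d. □

### 4.2 Narrow Wins along the Trajectory

Define the *lead* of a pair by

$$\Gamma^i_t(s,a)=Q^i_t(s,a)-\max_{b\ne a}Q^i_t(s,b),$$

with value +∞ if a is the only action. The function W jumps when a lead crosses zero. We measure the nearby jumps by

$$J^i_t(s,u)=\max\{d(s,a):(s,a)\text{ loud},\ |\Gamma^i_t(s,a)|\le u\},\qquad\max\emptyset=0.$$

For t ≥ t₀, let 𝒢_t∈ℱ_t be the event that both of the following hold.

- **(G1)** e_k ≤ √H and |D_k| ≤ d for t₀ ≤ k ≤ t.
- **(G2)** αΣ_k Jⁱ_k(s_k(x),u) ≤ u/200 for every x, every i, every u∈{u₀,2u₀,4u₀,…}, and every block of at most τ consecutive rounds k in [t₀,t).

The next three lemmas form an induction in time. The event 𝒢_t makes the recursion stable. Stability makes narrow leads unlikely, and this in turn preserves (G2).

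**Lemma 4.4 (Stability).** *Take a run in 𝒢_t, a pair x₀, and a set F of rounds in [max(t₀,t−τ),t) in which the coin of x₀ is (1,1). For k∈F, replace the sample of x₀ by one whose value of Y is larger by h_k ≥ 200√H. Keep all other samples and all coins. If Λ:=αΣ_{k∈F}h_k ≥ u₀, then both leads Γⁱ_t(x₀) increase by at least Λ/2.*

*Proof.* Mark the modified run with primes. We show by induction on k ≤ t that, for all x and i,

$$\Big|Q'^i_k(x)-Q^i_k(x)-\mathbf 1\{x=x_0\}\,\alpha\sum_{j\in F,\,j<k}h_j\Big|\le\Lambda/4.\tag{9}$$

The runs agree until the window begins. Choose u∈[4Λ,8Λ) from the list in (G2).

Suppose (9) holds at a time j in the window. Then corresponding tables differ by at most 2Λ. So Vⁱ changes by at most 2Λ, and D by at most 4Λ. If the greedy action of table i changes from a to a′, both actions have leads in [−u,u] in the original run. In that case |D_j(s,a)−D_j(s,a′)| ≤ 2u₀+2Jⁱ_j(s,u). Therefore (2) and (G1) give

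$$|W'_j(s)-W_j(s)|\le6\Lambda+\min\{2u_0+J^A_j(s,u)+J^B_j(s,u),\ 4\sqrt H\}.$$

For unchanged samples, use the first bound in the minimum. For a replaced sample, the second bound and ‖W_j−V\*‖ ≤ 3√H give

$$|y'_j-y_j-h_j|\le6\Lambda+10\sqrt H\le6\Lambda+h_j/20.$$

Subtract the two recursions (1) and sum over the rounds j<k in the window. By (G2), the left side of (9) is at most

$$\alpha\tau(8\Lambda+2u_0)+\frac{2u}{200}+\frac\Lambda{20}\le\Big(\frac{10}L+0.08+0.05\Big)\Lambda\le\frac\Lambda4.$$

This closes the induction. At time t, entry x₀ has risen by at least 3Λ/4 and every other entry by at most Λ/4. □

**Lemma 4.5 (Narrow wins are rare).** *There is an absolute constant C₂, independent of c₁, with the following property. Let x be loud, u ≥ u₀, 1 ≤ ℓ ≤ τ and t−ℓ ≥ t₀. If θ:=C₂Lu/(αv(x)√ℓ) ≤ 1, then*

$$\mathrm P\big(|\Gamma^i_t(x)|\le u,\ \mathcal G_t\mid\mathcal F_{t-\ell}\big)\le\theta\,\mathrm P\big(\Gamma^i_t(x)>u\mid\mathcal F_{t-\ell}\big)+2e^{-L}.$$

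*Proof.* Write v=v(x), and let Y, Y′ be independent ideal targets at x. We have 2v²=∫₀^H 2h·P(|Y−Y′| ≥ h)dh. The part below v is at most v², and L>2 ln(H/v). So some h∈[v,H] satisfies P(|Y−Y′| ≥ h) ≥ v²/(Lh²).

As in the Kolmogorov–Rogozin method, generate each sample of x in rounds [t−ℓ,t) by drawing two independent candidates and choosing one with a fair bit. Call a round *free* if its coin is (1,1) and the candidates' values of Y differ by at least h. Since η ≥ 1/2, θ ≤ 1 and u ≥ αh, the number n of free rounds is binomial with mean at least

$$\frac{\ell v^2}{2Lh^2}\ge\frac{C_2^2L}{2}.$$

By Chernoff's bound, n ≥ ℓv²/(4Lh²) except with probability e^{−L}.

Condition on everything except the free bits, and let bit 1 select the larger Y. These bits are uniform on {0,1}ⁿ. Put k=⌈5u/(αh)⌉ ≤ 6u/(αh). For large C₂,

$$k\sqrt{L/n}\le\frac{12Lu}{\alpha v\sqrt\ell}\le\frac1{10}.$$

Let Ω₀={|Γⁱ_t(x)| ≤ u}∩𝒢_t and Ω₁={Γⁱ_t(x)>u}. Raising at least k bits of a point of Ω₀ gives Λ ≥ 5u. By Lemma 4.4, the resulting point lies in Ω₁. Apply Lemma 3.2 and average over the conditioning. □

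**Lemma 4.6.** *The event 𝒢_T holds with high probability.*

*Proof.* In Lemma 4.5, the product d(x)θ has the same value for every loud pair, namely b_ℓ=c₁C₂u/√(αLℓ). Pairs with θ>1 have d(x)<b_ℓ, so together they contribute at most b_ℓ to the maximum J. Apply Lemma 4.5 to the other pairs. At a fixed state the events Γⁱ_k(s,a)>u are disjoint, so (8) gives

$$\mathrm E[J^i_k(s,u)\mathbf 1_{\mathcal G_k}\mid\mathcal F_{k-\ell}]\le2b_\ell+c_1u.$$

Fix x, i, u, and put Z_k=αJⁱ_k(s_k(x),u)1_{𝒢_k}. The state s_k(x) is independent of ℱ_k. Summing over ℓ and using (8), we obtain for every j ≥ t₀

$$0\le Z_j\le b,\qquad \mathrm E\Big[\sum_{k=j}^{j+\tau}Z_k\,\Big|\,\mathcal F_j\Big]\le b,\qquad b:=Cc_1u/L.$$

We now use Khas'minskii's restarting argument [13]. Within a block, restart the running sum whenever it exceeds 2b. Each completed piece is at most 3b. By Markov's inequality, each further piece is completed with conditional probability at most 1/2. So the block sum exceeds 6bL with probability at most 2^{−2L}. Choose c₁ so that 6bL ≤ u/200.

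Take a union bound over pairs, tables, blocks and the at most T listed values u<H. For u ≥ H, (G2) holds automatically. Lemma 4.3 supplies (G1). On the resulting event 𝒢_{t₀} holds. If 𝒢_t holds, all indicators in Z_k for t₀ ≤ k ≤ t equal one, so 𝒢_{t+1} holds. □

### 4.3 Convergence Rate Proof

**Theorem 4.7.** *Let 0<ε ≤ 1. For every finite MDP and every common initial table in [0,H]^𝒳, the following hold.*

**(a)** *Let η∈[0,1] and α ≤ cε²/(H⁴L), in either setting. With probability at least 1−δ, we have e_T ≤ ε whenever the T rounds contain at least 3HL/α disjoint sweeps.*

**(b)** *Let sampling be synchronous, ν ≤ c/L⁴, α ≤ c·min{ε²/(H³L), 1/(HL⁵)} and T ≥ 12HL/α. Then e_T ≤ ε with probability at least 1−δ.*

*With the largest permitted steps, (a) uses O(H⁵L²/ε²) sweeps and (b) uses O(H⁴L²/ε²+H²L⁶) rounds.*

*Proof.* Part (a) follows from Lemma 4.1. For (b), condition (7) holds, and it suffices to prove e_T ≤ CH^{3/2}√(αL). Work on the events of Lemmas 4.3 and 4.6.

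*Overestimation.* Take λ=C√(αL), so that |Nⁱ_t| ≤ λσ for t ≥ t₀. We claim that

$$Q^*+U_t+\lambda\sigma\le Q^++R_t,\qquad R_t=H(1-\beta/H)^{t-t_0}.$$

This holds at t₀, since U_t ≤ H and Q⁺ ≥ Q\*+λσ. If it holds at t, then Qⁱ_t ≤ Q⁺+R_t. By (2), W_t ≤ max_a Q⁺(·,a)+R_t. Equation (6) and the Bellman equation for Q⁺ then give the claim at t+1. Lemma 4.2 yields Qⁱ_T−Q\* ≤ CH^{3/2}√(αL).

*Underestimation.* Summing over the loud pairs x=(s,a) with a≠π\*(s), define

$$X^i_t(s)=\sum_x d(x)\Big[\mathbf 1\{\Gamma^i_t(x)>2d(x)\}-\mathbf 1\{a=a^i_t(s),\ \Gamma^i_t(x)\le2d(x)\}\mathbf 1_{\mathcal G_t}\Big].$$

Only the greedy action contributes, so |Xⁱ_t| ≤ √H·u₀. Apply Lemma 4.5 with u=2d(x) and ℓ=τ. Here θ ≤ 3c₁C₂ ≤ 1, and therefore

$$\mathrm E[X^i_t(s)\mid\mathcal F_{t-\tau}]\ge-u_0\qquad(t\ge t_0+\tau).\tag{10}$$

On 𝒢_T we also have

$$V^i_t(s)-|D_t(s,a^i)|\ge Q^i_t(s,\pi^*(s))+X^i_t(s)-d(s,\pi^*(s)).$$

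Indeed, if aⁱ=π\*(s) or (s,aⁱ) is not loud, then Xⁱ_t(s)=0 and |D_t(s,aⁱ)| ≤ d(s,π\*(s)). Otherwise, the left side exceeds Qⁱ_t(s,π\*(s)) by at least Γⁱ_t(s,aⁱ)−d(s,aⁱ) ≥ Xⁱ_t(s).

Let X and ζ̄ denote averages over the two tables, and put K=(1−β)I+βγP\*. By (2) and (6),

$$M_{t+1}-Q^*\ge K(M_t-Q^*)+\alpha\bar\zeta_t-\beta\gamma P^*d+\beta\gamma PX_t.$$

Iterate this from t₀+τ to T, and bound the resulting terms.

- The initial term has norm at most He^{−L}.
- The noise term has norm at most CH^{3/2}√(αL), by (4).
- The d term has norm at most ‖(I−γP\*)^{−1}d‖ ≤ CH^{3/2}√α, by Lemma 4.2.
- The conditional means in (10) contribute at least −Hu₀.
- The variables X_t−E[X_t|ℱ_{t−τ}] are martingale differences along each residue class modulo τ. By Azuma's inequality, each class contributes at most Cβ√H·u₀·√(LH/(βτ)) in norm, with high probability. All τ classes together contribute at most CHu₀.

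Since Hu₀ ≤ CH^{3/2}√α and ‖D_T‖ ≤ √H·u₀, both tables satisfy Qⁱ_T−Q\* ≥ −CH^{3/2}√(αL). □

## 5 EXAMPLES THAT MATCH THE RATES

Throughout this section, H exceeds an absolute constant and exp(−H^{1/4}) ≤ ε ≤ 1/H. Fix α and T that meet the requirement of Definition 2.1. We may assume T ≤ H⁵/ε², since otherwise both lower bounds hold. Take δ=H^{−2}, so that L ≤ CH^{1/4}. The notation o(·) refers to H→∞, uniformly in the other parameters.

**Lemma 5.1.** *We have (1−β/H)^T ≤ ε/H, βT ≥ H ln H, and α ≤ Cε²/H² ≤ CH^{−4}.*

*Proof.* Use three states with one action each. The first is an absorbing state g with reward 1. The second is a *sink*, meaning an absorbing state with reward 0. The third, x, pays 0 and moves to either of them with probability 1/2.

Here W=M, and E M_t(g)=H(1−(1−β/H)^t). This gives the first claim. The second follows because ε/H ≤ H^{−2}.

Given all coins, M_T(x) is a constant plus a sum of independent random signs with coefficients

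$$c_k=\tfrac14\gamma\alpha M_k(g)\sum_iI^i_k(x)\prod_{k<j<T}(1-\alpha I^i_j(x)).$$

In each of the last ℓ=⌈1/(2α)⌉ rounds, the products are at least 1/2 and E M_k(g) ≥ H/2. Hence E c_k ≥ cαH. Symmetry and the Khintchine and Cauchy–Schwarz inequalities give ε ≥ cE(Σc_k²)^{1/2} ≥ c√ℓ·αH ≥ c√α·H. □

### 5.1 An Underestimation Trap

**Theorem 5.2.** *If ν ≥ C/ln H, then T_η(H,ε) ≥ cνH⁵/ε².*

*Proof.* **The MDP.** Put n=⌈H⌉. There is a sink, and a deterministic corridor of n−1 states that each pay 1 and lead towards the sink. There are also n *hubs*. Each hub has two kinds of action.

- Each of q *gambles* wins with probability 1/2. A win pays 1 and moves to the first corridor state. A loss pays 0 and moves to the sink.
- One *loop* pays r₀=(1−γⁿ)/2+Δ/4 and moves to a uniformly random hub.

The parameters q and Δ are chosen in Step 2.

**Step 1: the gambles.** Outside the loops, the mean recursion is affine. Its solution at time t is the expected result of κ_t∼Bin(t,β) value iterations from zero. So each gamble entry has mean m_t=(H/2)E(1−γ^{min(κ_t,n)}). Direct calculation gives

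$$\frac{m_{t+1}-m_t}\beta+\frac{m_t}H=\frac{1-\gamma^n}2+\frac{\gamma^n}2\mathrm P(\kappa_t<n).\tag{11}$$

The target w_t after a win has mean w̄_t=H·E(1−γ^{min(κ_t+1,n)}), which is nondecreasing in t. Let χ_k(x) indicate a win of gamble x in round k, and define

$$Z^i_t(x)=\alpha\sum_{k<t}(1-\beta)^{t-1-k}I^i_k(x)\big(\chi_k(x)-\tfrac12\big)\bar w_k.$$

These sums have independent terms and are independent across gambles. We claim that, with high probability, for all t ≤ T,

$$|Z^i_t(x)|\le CH\sqrt{\alpha L},\qquad|Q^i_t(x)-m_t-Z^i_t(x)|\le\xi:=C\sqrt{\alpha HL}.\tag{12}$$

The first bound is (3). For the second, stop when a corridor or gamble entry first deviates from its mean by more than 1. The mean temporal differences of these entries lie in [0,1]. So before stopping, the corridor noise satisfies |ζⁱ| ≤ 3. By (4) for M and (3) for D, all corridor deviations, and hence |w_t−w̄_t|, are at most C√(αHL).

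For a gamble, the remainder E_t=Qⁱ_t−m_t−Zⁱ_t obeys

$$E_{t+1}=(1-\beta)E_t+\alpha I^i_t\chi_t(w_t-\bar w_t)+\alpha(I^i_t-p)(\bar w_t/2-Q^i_t).$$

The middle terms contribute at most C√(αHL). The last terms are martingale differences bounded by 2α, so (3) applies. This proves (12) up to and including the stopping time. All these bounds are o(1) by Lemma 5.1, so stopping does not occur.

**Step 2: a level that each table crosses but their average rarely crosses.** Let ς_t²=Var Zⁱ_t(x). This is nondecreasing in t, and ς_t ≤ C√α·H. Call t *late* if βt ≥ n/2. At late times w̄_k ≥ cH for k ≥ t/2, so ς_t ≥ c₂√α·H for an absolute constant c₂>0.

The average Z̄=(Z^A+Z^B)/2 has variance ρ²ς_t², where

$$\rho^2=\frac{1-3\nu/4}{1-\nu/2}\le1-\nu/4.$$

For a large absolute constant R, set

$$z=R/\sqrt\nu,\qquad\Delta=c_2\sqrt\alpha H/z,\qquad q=\lceil12/\bar F(z+2/z)\rceil\le Cze^{z^2/2}.$$

If the constant in the hypothesis is at least 2R², then z² ≤ (ln H)/2 and q ≤ √H. So the MDP has at most H² pairs. Also r₀∈[0,1] and ξ=o(Δ).

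At a hub s, let ℬ_t(s) be the event that, for each i, some gamble has Zⁱ_t>zς_t+2Δ. With the maximum taken over the gambles at s, put

$$O_t(s)=\big(\max_x\bar Z_t(x)-z\varsigma_t+\Delta\big)^+,\qquad\Phi_t(s)=O_t(s)+2\Delta\,\mathbf 1\{\mathcal B_t(s)\text{ fails}\}.$$

Let t be late, so that Δ ≤ ς_t/z ≤ CΔ. By (5), a given gamble crosses the level in a given table with probability at least F̄(z+2/z)−C√α ≥ 6/q. So ℬ_t(s) fails with probability at most 2e^{−6}. Using (5) again, together with E(G−y)⁺ ≤ φ(y)/y², we get

$$\mathrm EO_t(s)\le Cq\varsigma_t\Big(z^{-2}e^{-(z-1/z)^2/(2\rho^2)}+\sqrt\alpha\Big)\le C\Delta\big(e^{-R^2/8}+qz\sqrt\alpha\big).$$

For large R and H, it follows that EΦ_t(s) ≤ Δ/10.

Truncate Φ at CH√(αL), which changes nothing on the event (12). The n hub variables are independent. By Hoeffding's inequality, with high probability their average Φ̄_t exceeds its mean by at most CH√α·L/√n=o(Δ). Hence Φ̄_t ≤ Δ/5 at all late times t ≤ T.

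**Step 3: a barrier.** Put

$$b_t=m_t+z\varsigma_t,\qquad f_t=r_0-b_t/H,\qquad \Psi_t(s)=\Phi_t(s)+\xi-\Delta,$$

and let Ψ̄_t be the average of Ψ_t over hubs. We claim that

$$b_{t+1}-b_t\ge\beta(f_t+\gamma\bar\Psi_t).\tag{13}$$

By (11) and the monotonicity of ς_t, it suffices to show that Δ/4+γΨ̄_t ≤ (γⁿ/2)P(κ_t<n). At late times Ψ̄_t ≤ −Δ/2, so the left side is nonpositive. At earlier times the left side is o(1). The right side is then at least 1/32, by Markov's inequality and γⁿ ≥ 1/8.

Suppose all loop entries are at most b_t+Δ. On ℬ_t(s), (12) shows that both greedy actions are gambles. Every gamble at s has M_t ≤ b_t−Δ+O_t(s)+ξ. By (2), W is at most the average of M over the two greedy actions. Therefore, whether or not ℬ_t(s) holds,

$$W_t(s)\le b_t+\Psi_t(s).\tag{14}$$

For each loop x and table i, define Ξ₀=0 and

$$\Xi_{t+1}=(1-\alpha I^i_t)\Xi_t+\alpha\big[I^i_t\big(f_t+\gamma\Psi_t(s_t(x))\big)-p(f_t+\gamma\bar\Psi_t)\big].$$

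The bracket is a martingale difference bounded by 4. Write 1−αIⁱ_t=1−β−α(Iⁱ_t−p), and stop when |Ξ_t|>1. Inequality (3) then gives |Ξ_t| ≤ C√(αL) ≤ Δ for all t ≤ T, with high probability.

We show by induction that Qⁱ_t(x)−b_t ≤ Ξ_t for every loop and table. Both sides vanish at t=0. If the inequality holds at t, then (14) applies. Substituting (13) and (14) into

$$Q^i_{t+1}-b_{t+1}=(1-\alpha I^i_t)(Q^i_t-b_t)+\alpha I^i_t\big(r_0+\gamma W_t(s_t(x))-b_t\big)-(b_{t+1}-b_t)$$

gives it at t+1.

**Step 4: the error.** For a loop x, we have shown that M_T(x) ≤ b_T+Δ ≤ m_T+Cz²Δ with probability at least 1/2. Looping forever gives Q\*(x) ≥ Hr₀ ≥ m_T+HΔ/4. Since z² ≤ ln H,

$$\varepsilon\ge \mathrm E\|M_T-Q^*\|\ge cH\Delta\ge c\sqrt{\nu\alpha}\,H^2.$$

Thus α ≤ Cε²/(νH⁴). Lemma 5.1 gives T ≥ H/α ≥ cνH⁵/ε². □

**Insights on the trap.** The loop is better than a gamble by at least HΔ/4, but it earns this advantage at only Δ/4 per backup. To learn it, the algorithm must pass a level at which each table prefers a gamble that the other table values less. The loss at that level exceeds the gain.

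### 5.2 Overestimation under Strong Coupling

The next example uses tied actions, as does the Q-learning lower bound of [6].

**Theorem 5.3.** *For every η∈[0,1], T_η(H,ε) ≥ cH⁴/ε².*

*Proof.* By Theorem 5.2, we may assume that ν is below a small absolute constant. Take a state s with two identical actions. Each pays 1, returns to s with probability γ, and otherwise enters a sink. Then V\*(s)=1/(1−γ²), and v² is of order H.

Let M̄_t be the average of the four entries at s, and put Sⁱ_t=Qⁱ_t(s,1)−Qⁱ_t(s,2). With the sign at zero set by the tie rule,

$$W_t(s)-\bar M_t=\frac{S^B_t\operatorname{sgn}S^A_t+S^A_t\operatorname{sgn}S^B_t}4\ge\frac{|S^A_t|+|S^B_t|}4-\frac{|S^A_t-S^B_t|}2.\tag{15}$$

In (6), U_t is the same for both actions, so Sⁱ_t=Nⁱ_t(s,1)−Nⁱ_t(s,2). Define S̃ⁱ_t by replacing each ζⁱ_k with Iⁱ_k(Y−Q\*), where Y is computed from the same sample. Each replacement error is a martingale difference with second moment at most 16E e_k².

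Lemmas 4.1 and 5.1 give E e_k² ≤ C(H^{0.8}+L)=o(H) for k ≥ 0.3T. For t ≥ ⌊T/3⌋, earlier rounds have weight at most e^{−cH}. Hence E(Sⁱ_t−S̃ⁱ_t)²=o(αH).

The sum S̃ⁱ_t has independent terms bounded by 2αH=o(√(αH)), and its variance is of order αH. By (5), E|S̃ⁱ_t| ≥ c√(αH). Moreover, E(S̃^A_t−S̃^B_t)² ≤ CναH. For small ν, (15) therefore gives

$$\mathrm E[W_t(s)-\bar M_t]\ge c\sqrt{\alpha H}\qquad(\lfloor T/3\rfloor\le t\le T).$$

The mean error k_t=E M̄_t−V\*(s) satisfies

$$k_{t+1}=(1-\beta(1-\gamma^2))k_t+\beta\gamma^2\,\mathrm E[W_t(s)-\bar M_t].$$

Iterate from ⌊T/3⌋. Since 1−β(1−γ²) ≤ (1−β/H)^{3/2}, Lemma 5.1 bounds the initial term by ε in absolute value. Thus ε ≥ k_T ≥ c√α·H^{3/2}−ε. It follows that α ≤ Cε²/H³ and T ≥ H/α ≥ cH⁴/ε². □

## 6 THE PHASE TRANSITION

**Theorem 6.1.** *Let H be sufficiently large and exp(−H^{1/4}) ≤ ε ≤ 1/H. Up to factors polynomial in ln(H/ε), the complexity T_η(H,ε) equals H⁵/ε² if 1−η ≥ C/ln H, and equals H⁴/ε² if 1−η ≤ c/ln⁴(H/ε).*

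*Proof.* Apply Theorem 4.7 with accuracy ε/2 and δ=ε/(2H). Then L=O(ln(H/ε)), and the expected error is at most ε. The lower bounds are Theorems 5.2 and 5.3. □

## 7 CONCLUSION AND FUTURE WORKS

We have given finite-sample rates for interleaved Q-learning whose exponents in H and ε cannot be improved for constant step sizes. In the worst case, every fixed coupling rate below one costs a factor H relative to Q-learning, up to logarithms. Sharing all but an inverse-polylogarithmic fraction of the samples removes this cost.

Three questions remain open. The window c/ln⁴(H/ε)<1−η<C/ln H is unresolved, and Theorem 3.1 suggests that the true threshold is a single inverse logarithm. The H⁴ upper bound is proved only for synchronous sampling, because changing one sample in Lemma 4.4 would alter the rest of an online trajectory. Finally, our lower bounds do not cover varying step sizes or an adaptive η.
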